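# From implicit multifunctions to implicit functions in complete metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ngai, Tron and Théra characterized the error bound for an implicit multifunction on a complete metric space by a descent condition. We show that, under their hypotheses, this condition is equivalent to a stronger conclusion. Every Lipschitz family of nearby data, indexed by a separable metric space with a probability measure, admits a single-valued Borel implicit function. This function satisfies the error bound with an arbitrarily small loss in the constant and is continuous almost everywhere. If the measure has finite local dimension, it can be given the pointwise modulus of continuity $\omega$ almost everywhere, for any concave modulus with $\int_0^1dt/\omega(t)<\infty$. For Lebesgue measure on $\mathbb R^n$, $n\ge2$, and the class of all complete metric spaces, the integral condition is also necessary. The Lipschitz modulus already fails for a multifunction from $\mathbb R^4$ to $\mathbb R^2$.

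**Mathematics Subject Classification:** 49J53, 47J07, 54C65.

**Key words:** Implicit function, Metric regularity, Error bound, Selection, Random partition.

## 1 Introduction

Let $X$ and $Y$ be metric spaces, $P$ a topological space and $F:X\times P\rightrightarrows Y$ a multifunction. Every metric is written $d$, balls $B(x,r)$ are closed, and $d(x,\emptyset)=+\infty$. The generalized equation $y\in F(x,p)$ defines the implicit multifunction
$$S(y,p):=\{x\in X:\ y\in F(x,p)\}.$$
Its basic stability estimate is the error bound
$$d(x,S(y,p))\le\tau\,d(y,F(x,p)).\tag{1}$$

The main theorem of Ngai, Tron and Théra [13, Theorem 5] characterizes (1), for complete $X$ and fixed $y$, by a descent property of the lower semicontinuous envelope of the residual. Their Theorem 8 obtains (1) for variable $y$ from a bound on the strong slope. Further criteria were given by Ioffe [9] and by Cuong and Kruger [4].

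Estimate (1) concerns the solution *set*, whereas the classical implicit function theorem produces a *function*. Lipschitz implicit functions are available under strong regularity [14], and continuous ones under convexity assumptions on the solution sets [5]. Lipschitz multifunctions of one real variable with compact values in $\mathbb R^m$ have Lipschitz selections [8]. With two variables there may be no continuous selection, as $re^{i\theta}\mapsto\{\pm re^{i\theta/2}\}$ shows. In that generality, the results known to us give measurable or directionally continuous selections [2], with no modulus of continuity.

Our objective is to determine how regular an implicit function can be made under the hypotheses of [13] alone. A *modulus* is a concave homeomorphism $\omega$ of $[0,\infty)$. A mapping $s$ is *$\omega$-calm at $z$* if
$$d(s(z'),s(z))=O\big(\omega(d(z',z))\big)\quad\text{as }z'\to z.$$
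The decisive condition is
$$\int_0^1\frac{dt}{\omega(t)}<\infty.\tag{2}$$
It holds if $\omega(t)=t\log^{1+\eta}(1/t)$ near $0$ with $\eta>0$, and fails for $\eta=0$.

Theorem 3 shows that the descent condition of [13] is equivalent to the existence of implicit functions along all separable Lipschitz families of nearby data. These functions realize (1) up to a factor $1+\varepsilon$. Under (2), they are $\omega$-calm almost everywhere for a prescribed measure of finite local dimension. The conclusion of [13] is the case of a one-point family. No convexity, uniqueness or compactness of solutions is assumed. Theorem 8 shows that (2) cannot be weakened for right-hand sides in $\mathbb R^n$, $n\ge2$, if $X$ may be any complete metric space.

Several ideas are borrowed. Successive piecewise constant approximation is classical in selection theory [2, 11]. The random partitions are those of Calinescu, Karloff and Rabani [3], estimated as in [10, 12]. The logarithm in Theorem 6 parallels the average stretch of trees in planar grids [1]. The examples adapt the iterated double covers that Schioppa [15] used to construct purely unrectifiable normal currents, including his use of amplitudes that are square summable but not summable.

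Section 2 constructs selections from nested partitions. Section 3 contains the implicit function theorems, and Section 4 treats their optimality.

## 2 Selections subordinate to nested partitions

With a modulus $\omega$ we associate the numbers
$$t_k:=\omega^{-1}(2^{-k}),\qquad a_k:=2^kt_k\qquad(k\ge0).$$
Since $\omega^{-1}$ is convex, $t_{k+1}\le t_k/2$. Hence $(a_k)$ is nonincreasing and $a_k/2\le\int_{t_{k+1}}^{t_k}dt/\omega(t)\le2a_k$. Therefore
$$\text{(2) holds}\iff\sum_ka_k<\infty.\tag{3}$$

A *filtration of mesh $D>0$* of a metric space $Z$ is a sequence $(\mathcal P_k)_{k\ge0}$ of partitions of $Z$, each refining its predecessor, such that the cells of $\mathcal P_k$ have diameter at most $D2^{-k}$. The cell containing $z$ is denoted by $\mathcal P_k(z)$.

**Theorem 1** *Let $X$ be a complete metric space, $G:Z\rightrightarrows X$ a multifunction with closed values, and $(x_z)_{z\in Z}$ a family in $X$. Suppose that there are $L,R>0$ such that, for all $z,z'\in Z$,*
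$$\rho(z):=d(x_z,G(z))\le R,\qquad d(x_z,x_{z'})\le L\,d(z,z'),$$
$$d(u,G(z'))\le L\,d(z,z')\quad\text{for all }u\in G(z)\cap B(x_z,2R).\tag{4}$$
*Then, for every filtration of mesh $D$ and every $\varepsilon\in(0,1]$, there is a selection $s$ of $G$ such that*
$$d(x_z,s(z))\le(1+\varepsilon)\rho(z)\quad(z\in Z),\qquad \operatorname{diam}s(Q)\le\frac{41LD}{\varepsilon}\,2^{-k}\quad(Q\in\mathcal P_k).\tag{5}$$
*If the partitions are countable and Borel, then $s$ is Borel.*

*Proof.* Applying (4) to almost nearest points to $x_z$ in $G(z)$ shows that $\rho$ is $2L$-Lipschitz. Put $\lambda_k:=LD2^{-k}$. Regard cells of different levels as distinct, and pick a point $z_Q$ in each cell $Q$.

Call $Q\in\mathcal P_k$ *active* if $8\lambda_k\le\varepsilon\inf_Q\rho$. Descendants of active cells are active, and every $z$ with $\rho(z)>0$ lies in an active cell.

Let $Q_0\in\mathcal P_k$ be active and have no active ancestor. Choose $u_{Q_0}\in G(z_{Q_0})$ with $d(x_{z_{Q_0}},u_{Q_0})\le\rho(z_{Q_0})+\lambda_k$. For the descendants of $Q_0$ we choose points $u_Q\in G(z_Q)$ inductively, so that
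$$d(u_{Q'},u_Q)\le2\lambda_j\quad\text{whenever }Q'\text{ is a child of }Q\in\mathcal P_j.$$
To see that this is possible, suppose that $u_Q$ has been chosen. Then $d(u_Q,u_{Q_0})\le4\lambda_k$, so every $z\in Q_0$ satisfies
$$d(x_z,u_Q)\le\lambda_k+\big(\rho(z_{Q_0})+\lambda_k\big)+4\lambda_k\le\rho(z)+8\lambda_k\le(1+\varepsilon)\rho(z)\le2R.\tag{6}$$
Taking $z=z_Q$ shows that (4) applies to $u_Q$. Thus $d(u_Q,G(z))\le\lambda_j$ for all $z\in Q$, and the induction continues.

If $\rho(z)=0$, set $s(z):=x_z$. Otherwise set $s(z):=\lim_ju_{\mathcal P_j(z)}$, which exists by completeness. In both cases $s(z)\in G(z)$, because $G(z)$ is closed. The first inequality in (5) follows from (6).

If $Q\in\mathcal P_j$ is active, then $s(Q)\subseteq B(u_Q,4\lambda_j)$. If it is not, then $\rho\le10\lambda_j/\varepsilon$ on $Q$, and for $z,z'\in Q$,
$$d(s(z),s(z'))\le2\rho(z)+\lambda_j+2\rho(z')\le41\lambda_j/\varepsilon.$$
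This proves (5). In particular, $s$ is a uniform limit of mappings that are constant on the cells of $\mathcal P_j$, which gives the last assertion. □

We next choose the filtration so that most points lie deep inside their cells. For a Borel probability measure $\mu$ on $Z$ and $z$ in its support, put
$$H(z,r):=-\log\mu(B(z,r)),\qquad b_k(z):=H(z,2^{-k})-H(z,2^{2-k})\ge0.$$

**Lemma 2** *Let $Z$ be separable, $\mu$ a Borel probability measure on $Z$, and $\mathcal M$ a countable set of moduli satisfying (2). There is a filtration of mesh $6$, by countable Borel partitions, such that for $\mu$-almost every $z$:*

*(i) $z$ is an interior point of $\mathcal P_k(z)$ for every $k$;*

*(ii) if $\omega\in\mathcal M$ and $\sum_ka_kb_k(z)<\infty$, then $B(z,t_k)\subseteq\mathcal P_k(z)$ for all large $k$.*

*Proof.* Let $\xi_1,\xi_2,\dots$ be independent with law $\mu$. Let $\theta$ be uniform on $[2,3]$ and independent of them, and put $R_k:=2^{-k}\theta$. The partition $\mathcal Q_k$ consists of the nonempty sets
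$$B(\xi_i,R_k)\setminus\bigcup_{j<i}B(\xi_j,R_k),$$
together with a countable Borel partition of the remainder into sets of diameter at most $2^{-k}$. Let $\mathcal P_k$ be the common refinement of $\mathcal Q_0,\dots,\mathcal Q_k$.

Fix $z$ in the support of $\mu$, which has full measure. Let $0<t\le r:=2^{-k}$. Denote by $E_k(z,t)$ the event that some $\xi_i$ lies in $B(z,R_k+t)$ and the first such point lies in $B(z,R_k-t)$. On this event, $B(z,t)$ is contained in a cell of $\mathcal Q_k$. Given $\theta$, the event has probability $\mu(B(z,R_k-t))/\mu(B(z,R_k+t))$. Since $1-e^{-v}\le v$ and $H(z,\cdot)$ is nonincreasing,
$$1-\mathbb P(E_k(z,t))\le\frac1r\int_{2r}^{3r}\big(H(z,v-t)-H(z,v+t)\big)\,dv\le\frac{2t}{r}\,b_k(z).\tag{7}$$

By (7), almost surely there is, for each $k$, an integer $m\ge1$ such that $E_k(z,2^{-k}/m)$ occurs. This gives (i).

Let $\omega$ be as in (ii). By (3), $t_k\le2^{-k}$ for large $k$. By (7) and the Borel–Cantelli lemma, almost surely $E_k(z,t_k)$ occurs for all $k$ from some $k_0$ on. As $(t_k)$ decreases, $B(z,t_k)$ then lies in a cell of $\mathcal Q_j$ for $k_0\le j\le k$. By (i), the same holds for $j<k_0$ once $k$ is large. This gives (ii).

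We have used countably many events, each jointly measurable in $z$ and $(\theta,\xi_1,\xi_2,\dots)$. By Fubini's theorem, almost every outcome works for $\mu$-almost every $z$. □

## 3 Implicit function theorems

Let $X$ be a complete metric space, $Y$ a metric space and $P$ a topological space. We impose on $F:X\times P\rightrightarrows Y$ the hypotheses of [13, Theorem 5]:

(a) $\bar y\in F(\bar x,\bar p)$;

(b) $F(\bar x,\cdot)$ is lower semicontinuous at $\bar p$;

(c) $F(\cdot,p)$ has closed graph for all $p$ near $\bar p$.

By (a) and (b), $d(y,F(\bar x,p))\to0$ as $(p,y)\to(\bar p,\bar y)$. Let
$$\varphi_p(x,y):=\liminf_{u\to x}d(y,F(u,p))$$
be the lower semicontinuous envelope of the residual. By (c), its zero set in $x$ is $S(y,p)$ for $p$ near $\bar p$.

Fix a neighborhood $U$ of $\bar x$ and a set $T\subseteq Y$ containing $\bar y$. The choices $T=\{\bar y\}$ and $T=Y$ correspond to Theorems 5 and 8 of [13]. A family $(x_z,p_z,y_z)_{z\in Z}$ in $X\times P\times T$, indexed by a metric space $Z$, is called *Lipschitz* if there is $\ell>0$ such that, for all $z,z'\in Z$ and $u\in U\cap S(y_z,p_z)$,
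$$d(x_z,x_{z'})\le\ell\,d(z,z'),\qquad d(y_{z'},F(u,p_{z'}))\le\ell\,d(z,z').$$

For fixed $p$, the family $(x,p,y)$ indexed by $z=(x,y)$ is Lipschitz for every $F$. Suppose that $P$ is metric and that $d(y,F(u,p'))\le\kappa\,d(p,p')$ whenever $u\in U$ and $y\in T\cap F(u,p)$. Then the family indexed by $z=(x,p,y)$ is Lipschitz as well.

The following is the main result. The equivalence of (i) and (ii) is that of [13], and we include its short proof. The new statement is (iii).

**Theorem 3** *Assume (a), (b), (c), and let $\tau>0$. The following statements are equivalent, with all neighborhoods taken in $X\times P\times T$.*

*(i) Estimate (1) holds on a neighborhood of $(\bar x,\bar p,\bar y)$.*

*(ii) There are $\gamma>0$ and a neighborhood of $(\bar x,\bar p,\bar y)$ such that, for each of its points with $0<\varphi_p(x,y)<\gamma$ and each $\varepsilon>0$, some $u\in X$ satisfies*
$$d(x,u)<(\tau+\varepsilon)\big(\varphi_p(x,y)-\varphi_p(u,y)\big).$$

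*(iii) There is a neighborhood $\mathcal N$ of $(\bar x,\bar p,\bar y)$ with the following property. Let $(x_z,p_z,y_z)_{z\in Z}$ be a Lipschitz family in $\mathcal N$ with $Z$ separable. Let $\mu$ be a Borel probability measure on $Z$, $\omega$ a modulus satisfying (2), and $\varepsilon\in(0,1]$. Then there is a Borel mapping $s:Z\to U$ such that*
$$y_z\in F(s(z),p_z),\qquad d(x_z,s(z))\le(1+\varepsilon)\,\tau\,d(y_z,F(x_z,p_z))\quad\text{for all }z\in Z,\tag{8}$$
*and, for $\mu$-almost every $z$:*

- *(A) $s$ is continuous at $z$;*
- *(B) if $H(z,r)=O(\log(1/r))$ as $r\to0$, then $s$ is $\omega$-calm at $z$;*
- *(C) if $H(z,r)=O(r^{-\beta})$ as $r\to0$, with $\beta>0$, then $s$ is $t^\alpha$-calm at $z$ for all $0<\alpha<1/(1+\beta)$.*

*Proof.* (i) ⇒ (ii). On the interior of the neighborhood, taking lower limits in (1) gives $d(x,S(y,p))\le\tau\varphi_p(x,y)$. Take for $u$ an almost nearest point to $x$ in $S(y,p)$.

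(ii) ⇒ (i). Choose a neighborhood $B(\bar x,3\delta)\times W\times V$ on which (ii) and (c) hold, with $2\delta\le\tau\gamma$ and $\tau d(y,F(\bar x,p))<\delta$ on $W\times V$. Fix $(p,y)\in W\times V$ and $x\in B(\bar x,\delta)$, and write $f:=\varphi_p(\cdot,y)$.

Suppose that $\tau f(x)<2\delta$, and take $\kappa>\tau$ with $\kappa f(x)<2\delta$. Ekeland's principle [6] gives $\hat x$ with
$$\kappa f(\hat x)+d(\hat x,x)\le\kappa f(x),\qquad \kappa\big(f(\hat x)-f(u)\big)\le d(\hat x,u)\quad\text{for all }u\in X.$$
Then $\hat x\in B(\bar x,3\delta)$ and $f(\hat x)<\gamma$, so (ii) forces $f(\hat x)=0$. Letting $\kappa\downarrow\tau$ yields $d(x,S(y,p))\le\tau f(x)$.

In particular, $d(\bar x,S(y,p))<\delta$. Hence the same inequality holds when $\tau f(x)\ge2\delta$. Since $f(x)\le d(y,F(x,p))$, (i) follows.

(iii) ⇒ (i). Take for $Z$ a single point and let $\varepsilon\downarrow0$.

(i) ⇒ (iii). Choose a neighborhood $B(\bar x,3R)\times W\times V$ on which (1) and (c) hold, with $B(\bar x,3R)\subseteq U$ and $\tau d(y,F(\bar x,p))\le R/2$ on $W\times V$. Set
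$$\mathcal N:=B(\bar x,R/2)\times W\times V.$$
Given a Lipschitz family in $\mathcal N$, put $G(z):=S(y_z,p_z)$. This set is closed, and (1) at $\bar x$ gives $d(x_z,G(z))\le R$. If $u\in G(z)\cap B(x_z,2R)$, then $u\in B(\bar x,3R)$, so
$$d(u,G(z'))\le\tau\,d(y_{z'},F(u,p_{z'}))\le\tau\ell\,d(z,z').$$
Thus Theorem 1 applies with $L=\ell\max\{1,\tau\}$.

Use the filtration of Lemma 2, where $\mathcal M$ consists of $\omega$ and the powers $t^\alpha$ with rational $\alpha\in(0,1)$. We obtain a Borel mapping $s:Z\to B(\bar x,3R)$ satisfying (8), and a constant $K$ with $\operatorname{diam}s(Q)\le K2^{-k}$ for $Q\in\mathcal P_k$.

Let $z$ have both properties in Lemma 2. The first gives (A). Suppose that $\sum a_kb_k(z)<\infty$ for the sequence $(a_k)$ associated with some $\sigma\in\mathcal M$. For large $k$ and $t_{k+1}<d(z,z')\le t_k$, the second property gives
$$d(s(z),s(z'))\le K2^{-k}=2K\sigma(t_{k+1})\le2K\sigma(d(z,z')).$$
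Hence $s$ is $\sigma$-calm at $z$, and it remains to check that the series converges.

In case (B), take $\sigma=\omega$. Telescoping gives
$$\sum_{j=0}^kb_j(z)\le2H(z,2^{-k})\le C(k+1).$$
Since $(a_k)$ is nonincreasing, summation by parts gives $\sum a_kb_k(z)\le C\sum a_k$, which is finite by (3).

In case (C), it suffices to take $\sigma(t)=t^\alpha$ with rational $\alpha<1/(1+\beta)$. Then $a_kb_k(z)=O(2^{k(1+\beta-1/\alpha)})$, which is summable. □

**Remark 4** The hypothesis in (B) says that $\mu$ has finite upper local dimension at $z$. It holds almost everywhere for *every* $\mu$ when $Z\subseteq\mathbb R^n$, since $\liminf_{r\to0}r^{-n}\mu(B(z,r))>0$ for $\mu$-almost every $z$ [7, §1.6].

The hypothesis in (C) holds almost everywhere for every $\mu$ if, for small $r$, the space $Z$ can be covered by $\exp(Cr^{-\beta})$ sets of diameter at most $r$. Indeed, the points with $\mu(B(z,r))<r\exp(-Cr^{-\beta})$ then form a set of measure at most $r$, and the Borel–Cantelli lemma applies along $r=2^{-k}$. This covers infinite-dimensional parameter sets, such as bounded sets of $1$-Lipschitz functions on $[0,1]$ in the uniform norm.

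Recall the strong slope $|\nabla f|(x):=\limsup_{u\to x,\,u\ne x}[f(x)-f(u)]_+/d(x,u)$, taken to be $0$ at isolated points. The slope criterion [13, Theorem 8] now yields implicit functions.

**Corollary 5** *Assume (a), (b), (c), with $Y$ separable, and let $m,\gamma>0$. Suppose that $|\nabla\varphi_p(\cdot,y)|(x)\ge m$ for all $(x,p,y)$ near $(\bar x,\bar p,\bar y)$ with $0<\varphi_p(x,y)<\gamma$. Then there is a neighborhood $U'\times W\times V$ of $(\bar x,\bar p,\bar y)$ with the following property. For every $(x,p)\in U'\times W$, Borel probability measure $\mu$ on $V$, modulus $\omega$ satisfying (2) and $\varepsilon\in(0,1]$, there is a Borel mapping $s:V\to X$ satisfying (A), (B), (C) almost everywhere, with*
$$y\in F(s(y),p),\qquad m\,d(x,s(y))\le(1+\varepsilon)\,d(y,F(x,p))\quad\text{for all }y\in V.$$

*Proof.* The slope bound implies (ii) of Theorem 3 with $T=Y$ and $\tau=1/m$. Apply (iii) to the family $(x,p,y)_{y\in V}$. □

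### 3.1 Euclidean parameters

For Lebesgue measure, written $|\cdot|$, one implicit function serves all moduli satisfying (2) and obeys quantitative estimates. For a mapping $s$ on an open set $Z\subseteq\mathbb R^n$, put
$$\operatorname{osc}_ts(z):=\operatorname{diam}s(\{z'\in Z:\ |z'-z|<t\}).$$
This function of $z$ is lower semicontinuous, hence measurable, for every $s$.

**Theorem 6** *Assume (a), (b), (c) and statement (i) of Theorem 3, and let $\mathcal N$ be as in its proof. Consider a Lipschitz family in $\mathcal N$ indexed by a bounded open set $Z\subseteq\mathbb R^n$, and let $\varepsilon\in(0,1]$. There are a Borel mapping $s$ satisfying (8) and a constant $C$ such that, for $\lambda>0$ and $0<t\le1/2$,*
$$|\{\operatorname{osc}_ts>\lambda\}|\le\frac{Ct}{\lambda},\qquad\int_Z\operatorname{osc}_ts\le Ct\log\frac1t.\tag{9}$$
*Moreover, for each modulus $\omega$ satisfying (2), $s$ is $\omega$-calm almost everywhere.*

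*Proof.* Apply Theorem 1 as above, using the traces on $Z$ of the half-open dyadic cubes. Then $s$ is bounded and $\operatorname{diam}s(Q)\le K2^{-k}$ for $Q\in\mathcal P_k$.

Let $N_k(t)$ be the set of points of $Z$ having a coordinate within $t$ of $2^{-k}\mathbb Z$. We have $|N_k(t)|\le C_12^kt$, and $\operatorname{osc}_ts\le K2^{-k}$ outside $N_k(t)$. For $\lambda<K$, the first estimate follows by choosing $k$ with $K2^{-k}\le\lambda<K2^{1-k}$. For $\lambda\ge K$, use $k=0$ and the boundedness of $s$. Integrating in $\lambda$, with the bound $|Z|$ for $\lambda<t$, gives the second estimate.

Finally, (2) and (3) give $\sum_k|N_k(t_k)|<\infty$. Thus almost every $z$ satisfies $B(z,t_k)\subseteq\mathcal P_k(z)$ for large $k$, and $\omega$-calmness follows as before. □

## 4 Optimality of the modulus

In this section $P$ is a single point, $T=Y$, and Lipschitz continuity of multifunctions refers to the Hausdorff distance. Let $G:\mathbb R^n\rightrightarrows X$ be $L$-Lipschitz with nonempty compact values. Then $F:=G^{-1}$ has closed graph and
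$$d(x,F^{-1}(y))\le L\,d(y,F(x))\quad\text{for all }x,y.\tag{10}$$
So $F$ satisfies the statements of Theorem 3, with $\tau=L$, at every point of its graph.

The *core circles* of a square of side $\delta$ are the circles about its center with radii in $[\delta/8,\delta/4]$. Both examples are built from the following multifunction.

**Lemma 7** *There are $c\in(0,1/16]$ and a $\mathbb Z^2$-periodic multifunction $w:\mathbb R^2\rightrightarrows\mathbb R^2$ such that:*

*(i) $w=\{0\}$ on the boundary of $[0,1]^2$, and this square is a finite union of closed triangles on each of which $w=\{A,-A\}$ with $A$ affine and $1$-Lipschitz;*

*(ii) on each core circle $\Gamma$ of $[0,1]^2$, the two points of $w$ have norm at least $c$, and every continuous $g:\Gamma\to\mathbb R^2$ satisfies $d(g(y),w(y))\ge c$ for some $y\in\Gamma$.*

*In particular, $w$ is $1$-Lipschitz and its values lie in the unit disc.*

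*Proof.* Move the origin to the center of the square and identify the target with $\mathbb C$. Let $v_0,\dots,v_3$ be the vertices of $[-1/4,1/4]^2$ in cyclic order, and put $v_4:=v_0$. For $k=0,\dots,3$, divide the triangle $(0,2v_k,2v_{k+1})$ into
$$(0,v_k,v_{k+1}),\qquad(v_k,v_{k+1},2v_{k+1}),\qquad(v_k,2v_k,2v_{k+1}).$$
Let $w_k$ be affine on each piece, with values $\eta e^{ik\pi/4}$ at $v_k$, $\eta e^{i(k+1)\pi/4}$ at $v_{k+1}$, and $0$ at the other vertices. On common edges, $w_k=w_{k+1}$ for $k\le2$ and $w_3=-w_0$. Hence $w:=\{\pm w_k\}$ is well defined, and (i) holds for small $\eta>0$.

On the inner triangle, $w_k$ is linear and injective. Its norm is therefore at least some $c\in(0,1/16]$ on all core circles. Following $w_0,\dots,w_3$ once around $\Gamma$ gives a continuous branch $b$ whose final value is the negative of its initial value. Thus $\langle g,b\rangle$ vanishes at some point, and there $|g\pm b|\ge|b|\ge c$. □

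**Theorem 8** *Let $n\ge2$. There are a separable Banach space $X$ and a surjective multifunction $F:X\rightrightarrows\mathbb R^n$ with closed graph, satisfying (10) with $L=1$, such that every selection $s$ of $F^{-1}$ on a nonempty open set $O$ has the following properties.*

*(i) Let $\omega$ be a modulus violating (2). Every set $E\subseteq O$ on which $\|s(y)-s(y')\|\le M\omega(|y-y'|)$, for some $M>0$, is Lebesgue null. The points at which $s$ is $\omega$-calm also form a null set.*

*(ii) $\displaystyle\liminf_{t\to0}\frac1{t\log(1/t)}\int_O\operatorname{osc}_ts>0$.*

*Proof.* Suppose first that $n=2$. Let $X$ be the space of null sequences $(x_j)_{j\ge0}$ in $\mathbb R^2$, with norm $\sup_j|x_j|$, and put
$$G(y):=\{x\in X:\ x_j\in2^{-j}w(2^jy)\text{ for all }j\}.$$
This multifunction is $1$-Lipschitz with nonempty compact values. Set $F:=G^{-1}$.

(i) Let $E$ be nonempty. As $\omega$ is subadditive, a real function $f$ on $E$ with modulus $M\omega$ extends to the plane with the same modulus, by the formula $\inf_{v\in E}\{f(v)+M\omega(|\cdot-v|)\}$. Thus the $j$th coordinate of $s|_E$ extends to $g_j:\mathbb R^2\to\mathbb R^2$ with modulus $2M\omega$. The function
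$$e_j(y):=d\big(g_j(y),2^{-j}w(2^jy)\big)$$
vanishes on $\overline E$ and has modulus $\Omega(t):=2M\omega(t)+t$.

Since $\omega(t)\ge\omega(1)t$ on $[0,1]$, the modulus $\Omega/c$ violates (2). Let $t_j$ and $a_j$ be the numbers associated with it. Then
$$\Omega(t_j)=c2^{-j},\qquad a_j\le\tfrac1{16},\qquad t_{j+1}\le t_j/2,\qquad\sum_ja_j=\infty.$$

By Lemma 7, every core circle of a dyadic square of side $2^{-j}$ contains a point where $e_j\ge\Omega(t_j)$. The open disc of radius $t_j$ about that point misses $\overline E$. In each such square, choose one disc for each of the radii
$$2^{-j}/8+2mt_j,\qquad m=0,1,\dots,\lfloor1/(16a_j)\rfloor.$$
These discs are disjoint and lie in the square. Let $A_j$ be the union of all the discs of level $j$. It occupies a proportion between $\pi a_j/16$ and $\pi a_j/8$ of each dyadic square of side $2^{-j}$.

Let $D$ be a disc of level $i<j$. We claim that
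$$|D\cap A_j|\le18\,(a_j+2^{i-j})\,|D|.\tag{11}$$
If $t_i\ge2^{-j}$, the squares of side $2^{-j}$ meeting $D$ have total area at most $9|D|$, and (11) follows. Otherwise $D$ meets at most nine such squares. In each of them it meets at most $t_i/t_j+2\le2t_i/t_j$ discs of level $j$, because the chosen circles are spaced $2t_j$ apart. Hence $|D\cap A_j|\le18(t_j/t_i)|D|$, which again gives (11).

Fix a dyadic square $Q$ of side $2^{-j_0}$, $j_0\ge0$. Choose $J$ such that $\Sigma:=\sum_{j=j_0}^Ja_j\ge1$, and put $h:=\sum_{j=j_0}^J\mathbf 1_{A_j}$. By (11),
$$\int_Qh\ge\frac\pi{16}\Sigma\,|Q|,\qquad\int_Qh^2\le C(\Sigma+\Sigma^2)|Q|\le2C\Sigma^2|Q|,$$
with an absolute constant $C$. By the Cauchy–Schwarz inequality, $\{h>0\}$ occupies at least an absolute positive proportion of $Q$. Thus $\overline E$ misses a fixed proportion of every small dyadic square, and $|\overline E|=0$ by the Lebesgue density theorem.

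If $s$ is $\omega$-calm at $y$, then for some integer $M$ we have $\|s(y')-s(y)\|\le M\omega(|y'-y|)$ for all $y'\in O$ with $|y'-y|<1/M$. For each $M$, divide the set of such points into countably many pieces of diameter less than $1/M$. Each piece is null by the above.

(ii) Fix a closed dyadic square $Q\subseteq O$ of side $2^{-j_0}$, $j_0\ge0$. Let $j\ge j_0$ and $t\le2^{-j-1}$, and consider a core circle of a dyadic square of side $2^{-j}$ in $Q$. By Lemma 7, the $j$th coordinate of $s$ is discontinuous at some point of this circle. It takes values on both branches arbitrarily near that point. So $\operatorname{osc}_ts\ge2c2^{-j}$ on an arc of length at least $t$. Integrating over the radii gives
$$|Q\cap\{\operatorname{osc}_ts\ge2c2^{-j}\}|\ge2^jt\,|Q|/8.$$
Now integrate the distribution function of $\operatorname{osc}_ts$ over the disjoint intervals $(c2^{-j},2c2^{-j})$. Each $j$ with $j_0\le j\le\log_2(1/t)-1$ contributes at least $ct|Q|/8$, which proves (ii).

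For $n>2$, let $G$ depend only on the first two coordinates. In (i), $s|_E$ extends to a selection on $\overline E$ with the same modulus, because $X$ is complete and $G$ has closed graph. Both assertions then follow from the planar arguments and Fubini's theorem. □

Thus the logarithm in (9) cannot be removed, and the attainable moduli are determined exactly.

**Corollary 9** *Let $n\ge2$ and let $\omega$ be a modulus. The following statements are equivalent.*

*(i) $\int_0^1dt/\omega(t)<\infty$.*

*(ii) Whenever $X$ is a complete metric space and $F:X\rightrightarrows\mathbb R^n$ has closed graph and is metrically regular at $(\bar x,\bar y)$, the inverse $F^{-1}$ has a selection near $\bar y$ that is $\omega$-calm almost everywhere.*

*(iii) Statement (ii) holds with "almost everywhere" replaced by "at each point of a set of positive outer measure".*

*Proof.* Metric regularity is statement (i) of Theorem 3 with $T=Y$, for some $\tau$. Theorem 6, applied to the family $(\bar x,\bar p,y)$ indexed by $y$, gives (i) ⇒ (ii). The implication (ii) ⇒ (iii) is immediate, and Theorem 8 gives (iii) ⇒ (i). □

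The last result shows that the Lipschitz modulus is unattainable even in finite dimensions.

**Theorem 10** *There is a surjective multifunction $F:\mathbb R^4\rightrightarrows\mathbb R^2$ with closed graph, satisfying (10) with $L=2$, such that $F^{-1}$ has no Lipschitz selection on any set of positive outer measure. Consequently, every selection of $F^{-1}$ on a nonempty open set is almost nowhere differentiable and is not of bounded variation.*

*Proof.* Call a $\mathbb Z^2$-periodic multifunction from $\mathbb R^2$ to $\mathbb R^4$ *$L$-polyhedral* if $[0,1]^2$ is a finite union of closed convex polygons, with disjoint nonempty interiors, on each of which it has the form $\{A_1(y),\dots,A_m(y)\}$ with distinct $L$-Lipschitz affine mappings $A_i$. Such a multifunction is $L$-Lipschitz.

Starting from $G_0:=\{0\}$, we construct $L_j$-polyhedral multifunctions $G_j$, where $L_j^2=\sum_{1\le k\le j}k^{-2}<4$. Suppose that $G_{j-1}$ is given. Call a closed dyadic square $Q$ of side $\delta$ *good* if it lies in the interior of one of the polygons and the corresponding sets $A_i(Q)$ are at mutual distances greater than $10\delta$.

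Two distinct affine mappings agree at most on a line. So the total area of the squares in $[0,1]^2$ that are not good tends to $0$ with $\delta$. Choose a dyadic $\delta_j\le1$ for which this area is at most $2^{-j}$, and put $r_j:=c\delta_j/j$. We make these choices so that
$$\delta_{j+1}\le r_j/(8j).\tag{12}$$

For each $A_i$, choose a linear isometry $I_i:\mathbb R^2\to\mathbb R^4$ whose range is orthogonal to the range of the linear part of $A_i$. On good squares of side $\delta_j$, put
$$G_j(y):=\bigcup_i\Big(A_i(y)+\frac{\delta_j}{j}\,I_i\,w(y/\delta_j)\Big).$$
Put $G_j:=G_{j-1}$ elsewhere in $[0,1]^2$, and extend periodically. The two definitions agree on the boundaries of the squares. By orthogonality, the new affine mappings have Lipschitz constant at most $(L_{j-1}^2+j^{-2})^{1/2}=L_j$.

The Hausdorff distance between $G_j(y)$ and $G_{j-1}(y)$ is at most $\delta_j$. By (12), the $G_j$ converge uniformly to a $2$-Lipschitz multifunction $G$ with nonempty compact values, which is within $r_j/4$ of $G_j$. Set $F:=G^{-1}$.

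Lipschitz mappings into $\mathbb R^4$ extend from subsets to the plane. By periodicity, it therefore suffices to show that
$$E:=\{y\in[0,1]^2:\ g(y)\in G(y)\}$$
is null for every $M$-Lipschitz $g:\mathbb R^2\to\mathbb R^4$. The function $e_j(y):=d(g(y),G_j(y))$ is $(M+2)$-Lipschitz and is at most $r_j/4$ on $E$.

Let $\Gamma$ be a core circle of a good square $Q$ of side $\delta_j$. We claim that $e_j\ge r_j$ somewhere on $\Gamma$. Otherwise $g(\Gamma)$ lies within $2\delta_j$ of $\bigcup_iA_i(Q)$. Being connected, it lies within $2\delta_j$ of a single $A_i(Q)$. The distance $e_j(y)$ is then attained on the $i$th pair of branches for all $y\in\Gamma$. After rescaling, the mapping $(j/\delta_j)I_i^*(g-A_i)$ contradicts Lemma 7(ii).

It follows that $e_j>r_j/2$ on an arc of $\Gamma$ of length at least $r_j/(2M+4)$. Integrating over the radii gives
$$|Q\cap\{e_j>r_j/2\}|\ge\frac{\kappa}{j}\,|Q|,\qquad\kappa:=\frac{c}{16(M+2)}.$$

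Let $E_j$ be the union of the closed dyadic squares of side $\delta_j$ in $[0,1]^2$ that meet $E$. Then $E\subseteq E_{j+1}\subseteq E_j$. For $j\ge M+2$, (12) gives
$$e_j\le r_j/4+(M+2)\sqrt2\,\delta_{j+1}\le r_j/2\quad\text{on }E_{j+1}.$$
Summing over the good squares in $E_j$, we obtain
$$|E_j|-|E_{j+1}|\ge\frac\kappa j\big(|E|-2^{-j}\big).$$
The left-hand sides have a finite sum, so $|E|=0$.

Differentiability at a point implies calmness there. The decomposition used in Theorem 8(i) therefore shows that a selection is differentiable only on a null set. Finally, a function of bounded variation agrees locally with a Lipschitz function outside a set of arbitrarily small measure [7, §6.6]. Hence no selection is of bounded variation. □

**Remark 11** Both examples can be turned into equations. Replace $X$ by the graph of $G$, with the maximum metric, and $F$ by the projection onto $\mathbb R^n$. This is a single-valued, Lipschitz and metrically regular mapping on a complete metric space, and its right inverses are subject to the same obstructions.

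Two questions remain open here. We have not determined the exact class of attainable moduli when $X$ is required to be finite-dimensional, and we do not claim that the exponent in Theorem 3(C) is optimal.
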